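\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Proof}{{\noindent\bf\underbar{Proof}.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\sR}{{\mathsf R}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\bO}{{\mathbb O}}
\newcommand{\bS}{{\mathbb S}}

\title{A homogeneous isotropic viscoelastic body\\ which has no control time}
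\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf\underline{Abstract}:} When memory is described by one scalar kernel of class $H^2$, boundary controllability passes from an elastic body to the viscoelastic one. A three dimensional isotropic material has two kernels, and we prove that this principle is then false. Fix an integer $m\geq 3$ and a Maxwell material whose pressure and shear relaxation times differ. Arbitrarily close to it in $C^m$ we find a homogeneous isotropic material, with relaxation functions of positive type, such that a suitable spherical shell, clamped inside and controlled on its whole outer surface, is not approximately controllable at any time. The obstruction is a wave which stays for ever in a layer around the cavity.

We also prove what remains true. If the region is smooth and the multiplier conditions of J.-L.~Lions on the active boundary and on the time hold, then the reachable set is closed and has finite codimension for every pair of $H^2$ kernels. For real analytic kernels it is the whole space.

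\section{Introduction}

Let $\Omega\subset{\mathbb R}^3$ be a bounded connected region with $C^\infty$ boundary, filled by a homogeneous isotropic viscoelastic material of unit density. The displacement $w(x,t)\in{\mathbb R}^3$ solves
\begin{equation}\label{eq:main}
w_{tt}=c_1^2\,\nabla\dive\,(w+M_1\star w)-c_2^2\,\curl\curl\,(w+M_2\star w)\,.
\end{equation}
Here $c_1>c_2>0$ are the speeds of the pressure and shear fronts, $\star$ is convolution on $(0,t)$, and the real kernels $M_j$ belong to $H^2_{\rm loc}[0,+\infty)$. The \emph{relaxation functions}
\[
G_j(t)=c_j^2\Bigl(1+\int_0^tM_j(s)\dd s\Bigr)
\]
are the time dependent versions of the Lam\'e moduli $\lambda+2\mu$ and $\mu$. The body starts from rest, $w(0)=w_t(0)=0$, and a square integrable control $f$ is applied on a relatively open set $\Gamma\subseteq\partial\Omega$:
\[
w=f\quad\mbox{on }\Gamma\,,\qquad w=0\quad\mbox{on }\partial\Omega\setminus\Gamma\,.
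\]
The pairs $(w(T),w_t(T))$ so obtained form the \emph{reachable set} ${\mathcal R}_T\subseteq L^2(\Omega)\times H^{-1}(\Omega)$. The body is \emph{controllable} at time $T$ if ${\mathcal R}_T$ is the whole space, and \emph{approximately controllable} if ${\mathcal R}_T$ is dense.

Pandolfi proved in~\cite{P1} that a scalar wave equation with memory has the same sharp control time as the memoryless equation, and he pointed out that a scalar equation describes a three dimensional body only in special cases. In~\cite{P2} he treated Eq.~(\ref{eq:main}) with $M_1=M_2$: if the elastic body is controllable at time $T$, then the viscoelastic body is controllable at every larger time. No assumption is made on the size or on the sign of the kernel. The equality $M_1=M_2$ says that Poisson's ratio does not relax. Our main result is that it cannot be dropped, even for dissipative kernels and for a very simple region.

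\begin{Theorem}\label{T:neg}
Let $c_1>c_2>0$, let $\nu_1\neq\nu_2$ be positive and let $-\frac12\min\{\nu_1,\nu_2\}<\gamma<0$. Fix an integer $m\geq3$ and $\epsilon>0$. There exist real functions $G_1,G_2\in C^m[0,+\infty)$ with $G_j(0)=c_j^2$, and radii $R'>R>0$, with the following properties.
\begin{enumerate}
\item For $t\geq0$, $0\leq i\leq m$ and $\omega\in{\mathbb R}$,
\[
\Bigl|\frac{{\rm d}^i}{{\rm d}t^i}\bigl(G_j(t)-c_j^2e^{-\nu_jt}\bigr)\Bigr|\leq\epsilon e^{\gamma t}\,,\qquad
\Bigl|\frac{\omega^2+\nu_j^2}{c_j^2\nu_j}\int_0^{+\infty}G_j(t)\cos\omega t\dd t-1\Bigr|\leq\epsilon\,.
\]
\item Let $\Omega=\Omega_0\setminus\{|x|\leq R\}$ and $\Gamma=\partial\Omega_0$, where $\Omega_0$ is any smooth bounded region which contains $\{|x|\leq R'\}$. Then the closure of $\bigcup_{T>0}{\mathcal R}_T$ has codimension at least $m$. In particular, there is no time at which the body is approximately controllable.
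\end{enumerate}
\end{Theorem}

We call $G_j=c_j^2e^{-\nu_jt}$ the \emph{Maxwell material.} For $\epsilon<1$ the second inequality shows that each $G_j$ is of positive type. The bulk relaxation function $G_1-\frac43G_2$ is of positive type too, if $c_1^2/c_2^2>\frac43\max\{\nu_1/\nu_2,\nu_2/\nu_1\}$ and $\epsilon$ is small. We do not claim that the functions $G_j$ are monotone or of class $C^\infty$, and the radii come out of the construction.

The second theorem describes what can be saved. The vector $n$ is the \emph{interior} unit normal.

\begin{Theorem}\label{T:pos}
Assume that, for some $x_0\in{\mathbb R}^3$,
\begin{equation}\label{eq:Lions}
\Gamma\supseteq\{x\in\partial\Omega:\ (x-x_0)\cdot n<0\}\,,\qquad T>T_0=\frac2{c_2}\max_{\overline\Omega}|x-x_0|\,.
\end{equation}
Let $M_1,M_2\in H^2(0,T)$. Then:
\begin{enumerate}
\item the set ${\mathcal R}_T$ is closed and has finite codimension;
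\item if $M_1$ and $M_2$ are real analytic on $[0,T]$, the body is controllable at time $T$;
\item the body with kernels $\theta M_1$, $\theta M_2$ is controllable at time $T$ for every real $\theta$ outside a closed discrete set.
\end{enumerate}
\end{Theorem}

The regions in Theorem~\ref{T:neg} satisfy the geometric condition in~(\ref{eq:Lions}) with $x_0=0$. So they are controllable when they are filled by the elastic material or by the Maxwell material. Together, the two theorems show that the codimension in statement~1 can be positive for every $T$, and that analyticity in statement~2 cannot be replaced by any finite smoothness.

Theorem~\ref{T:neg} is proved in Sections~\ref{S:moment}--\ref{S:main} and Theorem~\ref{T:pos} in Section~\ref{S:pos}. The two proofs are independent.

\subparagraph{Notations.} We put $Q_T=\Omega\times(0,T)$, $\Sigma_T=\partial\Omega\times(0,T)$, $\Gamma_T=\Gamma\times(0,T)$ and $X=H^1_0(\Omega)\times L^2(\Omega)$. Functions may be complex valued, which does not affect controllability because the equation is real. The Laplace transform is $\hat f(s)=\int e^{-st}f(t)\dd t$, the integral being taken on the domain of $f$, which may include negative times. We write $\int_{(x)}$ for $\frac1{2\pi i}$ times the integral along the upward line $\re\zeta=x$, and $\langle s\rangle=1+|s|$. The symbol $O(|s|^{-\infty})$ means $O(|s|^{-p})$ for every $p$.

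\subsection{References and known results}

Controllability of the elastic body under condition~(\ref{eq:Lions}) is due to Lions~\cite[Ch.~IV]{Lions}. For scalar equations with memory, besides~\cite{P1}, we recall Kim~\cite{Kim}, who uses multipliers and compactness, and Fu, Yong and Zhang~\cite{FYZ}, who use Carleman estimates for an equation of the first order in time.

The closest result is the one in~\cite{P2}. Its proof has two steps. First the reachable set is shown to have finite codimension. Then its annihilator is shown to be zero, using that the Lam\'e operator commutes with the equation. When $M_1\neq M_2$ the eigenfunctions of this operator do not decouple the equation. We recover the first step under condition~(\ref{eq:Lions}), and we show that the conclusion of the second step can fail.

Independent kernels appear in the Carleman estimate of Imanuvilov and Yamamoto~\cite{IY}. That estimate requires observations on both sides of the instant from which the memory is counted, and it is applied to an inverse problem with zero initial data. For extended Maxwell models, \cite{HLN} studies traction control of a reduced system, and of the velocity alone for the equation with memory.

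Several tools are borrowed. The decomposition in Lemma~\ref{L:split} is the additive splitting of the Wiener--Hopf method. Section~\ref{S:pos} follows the compactness--uniqueness scheme of~\cite{BLR} and uses the defect measures of G\'erard and Tartar~\cite{Ge,Ta}. The commutator computation at the boundary goes back to~\cite{GL}; see~\cite{BL} for the Lam\'e system. The idea that an observability estimate yields analyticity in time is found in~\cite{LL}.

\subsection{Preliminary information}

Let $A_1=-c_1^2\nabla\dive$ and let $A=A_1+c_2^2\curl\curl$, with Dirichlet conditions. By elliptic regularity, $\Pi=A_1A^{-1}$ is bounded in $L^2(\Omega)$ and in $H^{-1}(\Omega)$. Eq.~(\ref{eq:main}) with zero boundary values is
\begin{equation}\label{eq:adj}
\phi''+A\phi+K\star A\phi=0\,,\qquad K=M_2I+(M_1-M_2)\Pi\,,
\end{equation}
and we assign $(\phi(0),\phi'(0))=(\phi_0,\phi_1)\in X$. Let $\sR$ be the resolvent kernel, $\sR+K+\sR\star K=0$. We solve for $A\phi$ and integrate by parts twice (MacCamy's trick). This gives the equivalent equation
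\begin{equation}\label{eq:Mac}
\phi''+\sR(0)\phi'+A\phi=-\sR'(0)\phi-\sR''\star\phi+\sR(t)\phi_1+\sR'(t)\phi_0\,.
\end{equation}
The solutions of $\psi''+A\psi=g$ satisfy (see~\cite[Ch.~IV]{Lions})
\begin{equation}\label{eq:direct}
\sup_{[0,T]}\|(\psi,\psi')\|_X+\|\partial_n\psi\|_{L^2(\Sigma_T)}\leq C\bigl(\|(\psi,\psi')(0)\|_X+\|g\|_{L^1(0,T;L^2(\Omega))}\bigr)\,.
\end{equation}
By Picard iteration the same holds when a bounded operator acting on $\psi'$ is added, and~(\ref{eq:adj}) is well posed in $X$. Its solutions are exponentially bounded if the kernels and their first two derivatives are bounded. The operator
\[
\bO_T:X\to L^2(\Gamma_T)\,,\qquad \bO_T(\phi_0,\phi_1)=\partial_n\phi
\]
is continuous. The controlled solution is defined by transposition:
\[
\langle w_t(T),\phi_0\rangle+\int_\Omega w(T)\cdot\phi_1\dd x=\int_0^T\!\!\int_\Gamma f(T-t)\cdot{\mathcal T}\phi(t)\dd\Gamma\dd t\,.
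\]
Here ${\mathcal T}\phi$ is obtained by applying $c_1^2(1+M_1\star)$ to the normal part of $\partial_n\phi$ and $c_2^2(1+M_2\star)$ to its tangential part. This Volterra transformation is invertible, so that standard duality gives:

\begin{Lemma}\label{L:dual}
The annihilator of ${\mathcal R}_T$ is $\ker\bO_T$. The set ${\mathcal R}_T$ is closed with finite codimension if and only if there is no weakly null sequence of unit vectors of $X$ along which $\bO_T$ tends to zero.
\end{Lemma}

\section{Confined waves and a moment problem}\label{S:moment}

We fix $k>\max_j\nu_j/(2c_j)$. For an integer $l\geq1$ let
\[
R=\sqrt{l(l+1)}/k\,,\qquad\rho=1/R\,,\qquad z=|x|-R\,.
\]
Let $Y$ be a real spherical harmonic of degree $l$ and let $\tilde Y=\nabla_{S^2}Y/\sqrt{l(l+1)}$. To a \emph{profile} $\varphi(z)=(\varphi^1,\varphi^2)$ we associate the field
\[
\phi=|x|^{-1}\bigl(\varphi^1\,Y\,x/|x|+\varphi^2\,\tilde Y\bigr)\,.
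\]
We introduce
\[
B(z)=\frac1{1+\rho z}\begin{pmatrix}\rho&-k\\-k&0\end{pmatrix},\qquad D=\partial_z+B\,,\qquad D^*=-\partial_z+B\,.
\]
In spherical coordinates one finds $|x|\dive\phi=(D\varphi)^1Y$ and $|x|\curl\phi=(D\varphi)^2\,(x/|x|)\times\tilde Y$. The operator $-m_1\nabla\dive+m_2\curl\curl$ acts on profiles as $D^*{\rm diag}(m_1,m_2)D$. Moreover $DD^*=-\partial_z^2+B'+B^2$ is scalar:
\[
DD^*=-\cH\,,\qquad\cH=\partial_z^2-\frac{k^2}{(1+\rho z)^2}\,.
\]
These operators make sense for every $\rho\geq0$. The value $\rho=0$ corresponds to a flat wall.

We identify $\lambda\in\bC^2$ with a diagonal matrix. If $e\in L^2(0,+\infty;\bC^2)$ vanishes for large $z$, exactly one solution of $(\lambda-\cH)\sigma=e$ vanishes for large $z$. We call it $\sigma[e,\lambda]$ and we put
\begin{equation}\label{eq:F}
F_\rho(e,\lambda)=\sigma'(0)-B(0)\sigma(0)=\int_0^{+\infty}\Xi(z,\lambda)^{\sf T}e(z)\dd z\,.
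\end{equation}
The matrix $\Xi$ solves $\cH\Xi=\lambda\Xi$, $\Xi(0)=I$, $\Xi'(0)=B(0)$. It is entire in $\lambda$ and continuous in $\rho$.

\begin{Lemma}\label{L:moment}
Let $G_j\in C^3[0,+\infty)$ be real and bounded together with three derivatives, with $G_j(0)=c_j^2$, and let $\lambda_j(s)=s/\hat G_j(s)$. Let $d_0,d_1\in L^2$ be supported in $[0,Z]$, with $d_0\neq0$. Assume
\begin{equation}\label{eq:moment}
F_\rho(d_0,0)=F_\rho(d_1,0)=0\,,\qquad F_\rho\bigl(sd_0+d_1,\lambda(s)\bigr)=0\quad\mbox{for large }s>0\,.
\end{equation}
Take $R'=R+Z$ and $\Omega$, $\Gamma$ as in Theorem~\ref{T:neg}. Then Eq.~(\ref{eq:adj}) has $2l+1$ independent solutions which vanish for $|x|\geq R'$ and all $t\geq0$. Their initial data annihilate ${\mathcal R}_T$ for every $T$.
\end{Lemma}
\Proof The profiles $\varphi_i=D^*\sigma[d_i,0]$ belong to $H^1_0(0,Z)$ and $D\varphi_i=d_i$. Let
\[
\sigma=\sigma[sd_0+d_1,\lambda(s)]\,,\qquad\varphi=s^{-2}(s\varphi_0+\varphi_1-D^*\sigma)\,.
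\]
By~(\ref{eq:moment}), $\varphi\in H^1_0(0,Z)$. We have $D\varphi=s^{-2}\lambda(s)\sigma$, hence
\[
s^2\varphi+D^*{\rm diag}(s\hat G_1,s\hat G_2)D\varphi=s\varphi_0+\varphi_1\,.
\]
This is the Laplace transform of~(\ref{eq:adj}), a coercive problem for large $s>0$. So, for each $Y$, the solution whose initial data have the profiles $\varphi_0$, $\varphi_1$ has a Laplace transform with profile $\varphi$. Therefore it vanishes for $|x|\geq R'$. Now use Lemma~\ref{L:dual}.\EndProof

We shall solve~(\ref{eq:moment}) treating both the data and the material as unknowns. For the Maxwell material $\lambda_j(s)$ is the polynomial
\[
\Lambda_j(s)=s(s+\nu_j)/c_j^2\,,
\]
and we look for $\lambda_j(s)=\Lambda_j(s+s^2u_j(s))$. A \emph{datum} is a pair $d=(d_0,d_1)$ of compactly supported elements of $L^2(0,+\infty;\bC^2)$. For $s\in\bC\setminus\{0\}$ and $u\in\bC^2$ we put
\begin{equation}\label{eq:A}
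\cA_\rho(d;s,u)=s^{-2}F_\rho\bigl(sd_0+d_1,(\Lambda_1(\zeta_1),\Lambda_2(\zeta_2))\bigr)\,,\qquad\zeta_j=s+s^2u_j\,.
\end{equation}
We write $\Lambda(s)=(\Lambda_1(s),\Lambda_2(s))$ and we record three simple facts.

\subparagraph{Growth.} The $j$-th row of $\Xi$ depends on $\lambda_j$ only. By its Volterra integral equation it is bounded by $C_Ze^{z|\re\sqrt{\lambda_j}|}$ for $z\leq Z$ and $0\leq\rho\leq1$. Call a datum \emph{$L$-supported} if its $j$-th components vanish for $z>c_jL$. For such a datum,
\begin{equation}\label{eq:growth}
|\cA_\rho(d;s,u)|\leq C_L\|d\|_{L^2}\,e^{L|\re s|}\qquad(|s|\geq|\gamma|/2\,,\ |s^2u_j|\leq1)\,.
\end{equation}

\subparagraph{Flat data.} Let $p$ be even. We say that $e\in H^p$ is \emph{flat of order $p$} if its derivatives of order less than $p$ vanish at $z=0$. In this case integration by parts gives
\begin{equation}\label{eq:flat}
F_\rho(e,\lambda)=F_\rho(\lambda^{-p/2}\cH^{p/2}e,\lambda)\,.
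\end{equation}
So $\cA_\rho(d;s,u)=O(|s|^{-p})$ if $d$ is flat of order $p$, $|s^2u_j|\leq1$ and $s\to\infty$ in a vertical strip.

\subparagraph{Normalization.} Consider the six linear functionals
\[
\ell_\rho(d)=\Bigl(F_\rho(d_0,0)\,,\ F_\rho(d_1,0)\,,\ \tfrac{\rm d}{{\rm d}s}F_\rho(d_1,\Lambda(s))|_{s=0}\Bigr)\in\bC^6\,.
\]
They are independent on the data of class $C_0^\infty(0,1)$. Indeed, $\Xi_0=\Xi(\cdot,0)$ and $\Xi_1=\partial_s\Xi(\cdot,\Lambda(s))|_{s=0}$ satisfy $\cH\Xi_0=0$ and $\cH\Xi_1=\Lambda'(0)\Xi_0$, so that $\Xi_0v_0+\Xi_1v_1=0$ implies $v_1=0$ and then $v_0=0$. Hence, for $\rho$ in an interval $[0,\rho_0]$, the map $\ell_\rho$ has a real right inverse $E_\rho$ which is continuous in $\rho$ and takes values in a fixed six dimensional space of such data. We put
\[
\cN_\rho d=d-E_\rho\ell_\rho(d)\,.
\]
A datum with $\ell_\rho(d)=0$ is \emph{normalized.} It satisfies the first two conditions in~(\ref{eq:moment}), and $\cA_\rho(d;s,u)$ is then entire in $(s,u)$, because the function $F_\rho$ in~(\ref{eq:A}) is $O(s^2)$ at $s=0$.

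\section{Preliminaries on the Maxwell material}\label{S:Maxwell}

Let $c={\rm diag}(c_1,c_2)$ and $\nu={\rm diag}(\nu_1,\nu_2)$. The stress profile of the Maxwell material solves the telegraph system
\begin{equation}\label{eq:tele}
c^{-2}(\sigma_{tt}+\nu\sigma_t)=\cH\sigma\,.
\end{equation}
To a solution we associate the pair $\{\sigma\}=\bigl(c^{-2}\sigma,\ c^{-2}(\sigma_t+\nu\sigma)\bigr)|_{t=0}$.

We construct three data. The first is located at the wall, and it makes $\cA$ sensitive to $u$ at high frequency. The second is a wave which arrives from far away, and it makes $\cA$ very sensitive to $u$ at low frequency. The third removes the part of the error which belongs to negative times and so cannot be removed by changing the kernels.

We fix numbers $\gamma_0$, $\gamma_1$ with $-\frac12\min\{\nu_1,\nu_2\}<\gamma_0<\gamma_1<\gamma$. Three parameters are chosen in this order: a large multiple $N$ of $8$, a large number $L$, and a small $\rho$. The letter $b$ denotes exponents which \emph{do not depend on $N$ or $L$}. It is increased finitely many times, and $N$ is taken large with respect to its final value. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $N$ but not on $L$, unless we say otherwise. We put
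\[
\mu(s)=(1+L/|s|)^{8N}\,,\qquad{\mathcal U}=\{(s,u):\ |\re s-\gamma|\leq1/L\,,\ |s^2u_j|\leq1/L\}\,.
\]
Note that $|s|\asymp\langle s\rangle$ on ${\mathcal U}$. Finally, $\chi\in C_0^\infty[0,1)$ is real and equals $1$ near $0$.

\subsection{Polynomial waves}

Let $h(t)$ be a polynomial with values in $\bC^2$. Eq.~(\ref{eq:tele}) has a solution $\sigma_h=\sum_it^ie_i(z)$, of the same degree, with $\sigma_h=h$ and $\partial_z\sigma_h=B(0)h$ at $z=0$. The coefficients are found by solving ordinary differential equations, starting from the highest one, and each of them is annihilated by a power of $\cH$. We put $\cS_\rho h=\chi\{\sigma_h\}$.

\begin{Lemma}\label{L:poly}
As $s\to\infty$ in a vertical strip, $\cA_\rho(\cS_\rho h;s,0)=O(|s|^{-\infty})$. For $h_*(t)=(t,1)$ and $|s^2u_j|\leq1$ we have
\begin{equation}\label{eq:Aflat}
\cA_\rho(\cS_\rho h_*;s,u)=\cA^\flat(s,u)+O(|s|^{-\infty})\,,\qquad\cA^\flat=\frac k{s^2}\begin{pmatrix}P_2-P_1\\Q_1-Q_2\end{pmatrix},
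\end{equation}
where
\[
P_j=\frac{s+\nu_j}{X_j}\,,\qquad Q_j=\frac1{X_j}+\frac{\nu_j(s+\nu_j)}{X_j^2}\,,\qquad X_j=\zeta_j(\zeta_j+\nu_j)\,.
\]
The estimates are uniform for $\rho\in[0,\rho_0]$, and $\cA^\flat$ does not depend on $\rho$.
\end{Lemma}
\Proof Let $(d_0,d_1)=\cS_\rho h$ and $e=sd_0+d_1$. For every integer $p$,
\[
\sigma[e,\lambda]=\sum_{i<p}\lambda^{-i-1}\cH^ie+\sigma[\lambda^{-p}\cH^pe,\lambda]\,.
\]
For large $p$ the function $\cH^pe$ vanishes near $z=0$. By~(\ref{eq:flat}) the last term then contributes $O(|s|^{-\infty})$ to $F_\rho$. Near $z=0$ the finite sum is the only solution of $(\lambda-\cH)\sigma=e$ which is annihilated by a power of $\cH$. For $\lambda=\Lambda(s)$ it is therefore $\sum_ii!\,s^{-i-1}e_i$, the Laplace transform of $\sigma_h$. This function satisfies $\sigma'(0)=B(0)\sigma(0)$, which proves the first statement.

For $h=h_*$ we have $\cH e_1=0$ and $\cH e_0=c^{-2}\nu e_1$. So the $j$-th component of the finite sum is $P_je_0^j+Q_je_1^j$. Formula~(\ref{eq:Aflat}) follows from $e_0(0)=(0,1)$, $e_0'(0)=(-k,0)$, $e_1(0)=(1,0)$ and $e_1'(0)=(\rho,-k)$.\EndProof

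We introduce the Jacobian matrices
\[
J^0(s)=\partial_u\cA_0(\cN_0\cS_0h_*;s,0)\,,\qquad J^\flat(s)=\partial_u\cA^\flat(s,0)\,.
\]
The first is entire. The second is rational, with poles only at $0$, $-\nu_1$, $-\nu_2$. Cauchy's inequalities give
\begin{equation}\label{eq:J0}
|J^0(s)|\lesssim\langle s\rangle e^{|\re s|/c_2}\,,\qquad J^0-J^\flat=O(|s|^{-\infty})\quad\mbox{in vertical strips.}
\end{equation}
At $u=0$ we have $\partial P_j/\partial X_j=-1/(sX_j)$ and $\partial Q_j/\partial X_j=-(s+2\nu_j)/(sX_j^2)$. Hence
\begin{equation}\label{eq:det}
\det J^\flat(s)=k^2(\nu_2-\nu_1)\prod_{j=1}^2\frac{2s+\nu_j}{s^2(s+\nu_j)^2}\,.
\end{equation}
This is where the two different kernels are used. The datum $\cS_\rho h_*$ solves the moment problem up to a rapidly decreasing error, while the inverse of its Jacobian grows only like a power of $|s|$.

\subsection{Superpositions of exponential waves}

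In this subsection $\rho=0$, so that $B$ is constant. Let
\[
\alpha_j(\zeta)=\sqrt{k^2+\Lambda_j(\zeta)}=c_j^{-1}\sqrt{(\zeta+\nu_j/2)^2+c_j^2k^2-\nu_j^2/4}\,,\qquad\alpha={\rm diag}(\alpha_1,\alpha_2)\,.
\]
For $\re\zeta\geq\gamma_0$ these functions are holomorphic, $c_j\re\alpha_j\geq\re\zeta+\nu_j/2>0$, and $\im\alpha_j$ has the sign of $\im\zeta$. So $\det(\alpha+B)=\alpha_1\alpha_2-k^2$ can vanish only on the real axis, where its derivative is positive. \emph{Its only zero is the simple zero $\zeta=0$.} We denote by ${\sf v}_1(\zeta)$, ${\sf v}_2(\zeta)$ the columns of the bounded matrix $(\alpha(\zeta)+B)\Lambda'(\zeta)^{-1}$.

Let $p\geq2$ be even. Let $g$ be a $\bC^2$-valued function, holomorphic for $\re\zeta\geq\gamma_1$, such that $\langle\zeta\rangle^{p+3}e^{-L\re\zeta}|g|$ is bounded there. We put
\[
\cP g(z)=\int_{(\gamma_1)}e^{-\alpha(\zeta)z}g(\zeta)\dd\zeta\,,\qquad\|g\|_p=\int_{\re\zeta=\gamma_1}|\zeta|^{p+1}|g(\zeta)|\,|{\rm d}\zeta|\,.
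\]
Then $\|\cP g\|_{C^p}\lesssim\|g\|_p$. Moving the contour to the right, we see that the $j$-th component of $\cP g$ vanishes for $z>c_jL$.

\begin{Lemma}\label{L:res}
Let $\lambda_j=\Lambda_j(\zeta_j)$ with $\re\zeta_j\geq(\gamma_1+\gamma)/2$. Then
\begin{equation}\label{eq:res1}
F_0(\cP g,\lambda)=\sum_jg^j(\zeta_j){\sf v}_j(\zeta_j)+O(\|g\|_0)\,,
\end{equation}
with a holomorphic remainder. If $e\in C^p$ is supported in $[0,1]$, $\cP g+e$ is flat of order $p$, and $\zeta_j=s+s^2u_j$ with $(s,u)\in{\mathcal U}$, then
\begin{equation}\label{eq:res2}
F_0(\cP g+e,\lambda)=\sum_jg^j(\zeta_j){\sf v}_j(\zeta_j)+O\bigl(|s|^{-p}(\|g\|_p+\|e\|_{C^p})\bigr)\,.
\end{equation}
\end{Lemma}
\Proof For $x>\re\zeta_j$, the $j$-th component of $\sigma[\cP g,\lambda]$ is
\[
\int_{(x)}\frac{e^{-\alpha_j(\zeta)z}g^j(\zeta)}{\Lambda_j(\zeta_j)-\Lambda_j(\zeta)}\dd\zeta\,,
\]
since this function solves the equation and vanishes for large $z$. We move the contour to $\re\zeta=\gamma_1$. The denominator is $c_j^{-2}(\zeta_j-\zeta)(\zeta_j+\zeta+\nu_j)$. So we cross only the pole $\zeta_j$, and on the new contour the denominator is bounded away from zero. Inserting the result in~(\ref{eq:F}) gives~(\ref{eq:res1}).

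For~(\ref{eq:res2}) we first use~(\ref{eq:flat}) and $\cH^{p/2}\cP g=\cP(\Lambda^{p/2}g)$, and then~(\ref{eq:res1}). The residues are unchanged, while the other terms acquire the factors $\lambda_j^{-p/2}=O(|s|^{-p})$.\EndProof

\subsection{The approximate solution}

Let
\[
a(s)=e^{(s-\gamma)L}\Bigl(\frac L{s+\nu_1}\Bigr)^{8N}\,,\qquad W(s)=s(\alpha(s)+B)\Lambda'(s)^{-1}\,,\qquad J=aW+J^0\,.
\]
The two properties of $a$ which drive the proof are
\begin{equation}\label{eq:a}
\begin{array}{ll}
1+|a(s)|\asymp\mu(s)&\mbox{if }\ |\re s-\gamma|\leq2/L\,,\\[1mm]
|a(s)|\lesssim|s|^{-8N}&\mbox{if }\ \gamma_0\leq\re s\leq\gamma_1\,.
\end{array}
\end{equation}
With $g_0(\zeta)=-\zeta a(\zeta)(1,1)$ and $g_1(\zeta)=\zeta^2a(\zeta)(1,1)$ we define the real, normalized, $L$-supported datum
\[
d^{*,\rho}=\cN_\rho\bigl(\cS_\rho h_*+d^{\rm in}\bigr)\,,\qquad d^{\rm in}=(1-\chi)(\cP g_0,\cP g_1)\,.
\]

\begin{Lemma}\label{L:approx}
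For $\rho=0$ and $(s,u)\in{\mathcal U}$,
\begin{equation}\label{eq:approx}
\cA_\rho(d^{*,\rho};s,u)=J(s)u+O\bigl(L^2|s|^4\mu(s)|u|^2\bigr)+O(|s|^{-4N})\,.
\end{equation}
The same holds uniformly for $\rho\in[0,\rho_0]$, with constants which depend on $L$.
\end{Lemma}
\Proof By~(\ref{eq:a}), $\|g_i\|_{4N}\lesssim1$. At $\zeta=0$ the function $g_0$ vanishes and $g_1$ has a double zero. So~(\ref{eq:res1}), used near $\zeta_1=\zeta_2=0$, gives $|\ell_0(d^{\rm in})|\lesssim1$. Now~(\ref{eq:res2}) with $p=4N$ gives
\[
\cA_0(\cN_0d^{\rm in};s,u)=\sum_ju_j\,\zeta_ja(\zeta_j){\sf v}_j(\zeta_j)+O(|s|^{-4N})\,.
\]
Add $\cA_0(\cN_0\cS_0h_*;s,u)$ to the sum on the right. The result is holomorphic in $u$ and $O(\mu)$ on the polydisc $|u_j|\leq1/(L|s|^2)$. At $u=0$ its value is $O(|s|^{-\infty})$ by Lemma~\ref{L:poly}, and its differential is $J(s)$. Schwarz's lemma gives~(\ref{eq:approx}).

For fixed $L$, replacing $0$ by $\rho$ changes the left hand side by $O(|s|^{-4N})$. Indeed, $\cA^\flat$ does not depend on $\rho$, while $d^{\rm in}$ and the range of $E_\rho$ are flat of order $4N$.\EndProof

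\subsection{The corrector}

\begin{Lemma}\label{L:corr}
Consider the continuous functions $f:{\mathbb R}\to\bC^2$, supported in $[-L,0]$, such that for some number $K$
\begin{equation}\label{eq:fhyp}
\begin{array}{ll}
|\hat f(s)|\leq K|s|^{-3N/4}&\mbox{if }\ \re s=\gamma_1\,,\\[1mm]
|\hat f(s)|\leq K\mu(s)|s|^{-3N/4}&\mbox{if }\ |\re s-\gamma|\leq2/L\,.
\end{array}
\end{equation}
There is a linear map $\cE_\rho$ from these functions to normalized $L$-supported data, flat of order $N/2$, which preserves reality and has the following properties. For $\rho=0$ and $(s,u)\in{\mathcal U}$,
\begin{equation}\label{eq:corr}
\cA_\rho(\cE_\rho f;s,u)=\hat f(s)+O(K|s|^{-4N})+O\bigl(KL\mu(s)|s|^{2-N/2}|u|\bigr)\,.
\end{equation}
The same holds uniformly for $\rho\in[0,\rho_0]$, with constants which depend on $L$. For fixed $L$, $\cE_\rho f\to\cE_0f$ in $L^2$ as $\rho\to0$, uniformly for $K\leq1$.
\end{Lemma}
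\Proof Let $p=N/2$. By~(\ref{eq:fhyp}), $f\in C^{3N/4-2}({\mathbb R})$. Let $\sigma$ solve~(\ref{eq:tele}) for $z>0$ with
\[
\sigma=0\quad\mbox{for }t\leq-L\,,\qquad\sigma_z-B(0)\sigma=f''\quad\mbox{at }z=0\,.
\]
This is a system of two strings with a symmetric Robin condition. Since $N$ is large, energy estimates give $\sigma\in C^{p+2}$. For fixed $L$ its norm on $t\leq0$ is $O(K)$, and it depends continuously on $\rho$, uniformly for $K\leq1$. The datum $\{\sigma\}$ is $L$-supported by finite speed of propagation.

Let $h$ be the Taylor polynomial of degree $p+1$ of $\sigma(t,0)$ at $t=0$. We define
\[
\cE_\rho f=\cN_\rho\bigl(\cS_\rho h-\{\sigma\}\bigr)\,.
\]
Since $f=0$ for $t\geq0$, the Cauchy data of $\sigma-\sigma_h$ on $z=0$ are $O(|t|^{p+2})$. The equation then shows that its derivatives of order at most $p+1$ vanish at the origin. So $\cE_\rho f$ is flat of order $p$.

Write $-\{\sigma\}=(d_0,d_1)$. Integration by parts shows that
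\[
\sigma[sd_0+d_1,\Lambda(s)]=\int_{-L}^0e^{-st}\sigma(t,\cdot)\dd t\,.
\]
The boundary condition now gives the exact equality
\begin{equation}\label{eq:exact}
\cA_\rho(-\{\sigma\};s,0)=\hat f(s)\,.
\end{equation}

Let $\rho=0$. Then $\sigma=-\int_{(\gamma_1)}e^{\zeta t}e^{-\alpha z}(\alpha+B)^{-1}\zeta^2\hat f\dd\zeta$, the singularity at $\zeta=0$ being removable. Therefore $d_i=\cP\tilde g_i$, where
\[
\tilde g_0=c^{-2}(\alpha+B)^{-1}\zeta^2\hat f\,,\qquad\tilde g_1=(\zeta+\nu)\tilde g_0\,.
\]
These functions have the growth required in Lemma~\ref{L:res}, by the Phragm\'en--Lindel\"of principle. The norms $\|\tilde g_i\|_p$ and the coefficients of $h$ are $O(K)$. Moreover $\tilde g_0(0)=0$ and
\[
(\alpha+B)(\Lambda')^{-1}\tilde g_1=\zeta^2\hat f-\zeta(\alpha+B)(\Lambda')^{-1}\tilde g_0
\]
has a double zero at $0$. So the residues in~(\ref{eq:res1}) do not contribute to $\ell_0(\{\sigma\})$, which is therefore $O(K)$. Now~(\ref{eq:exact}), Lemma~\ref{L:poly} and~(\ref{eq:flat}) give~(\ref{eq:corr}) for $u=0$. By~(\ref{eq:res2}) and~(\ref{eq:fhyp}),
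\[
|\cA_0(\cE_0f;s,u)|\lesssim K\mu(s)|s|^{-p}\quad\mbox{on }{\mathcal U}\,,
\]
and Schwarz's lemma gives~(\ref{eq:corr}) in general.

When the constants may depend on $L$, the bounds on $h$ and $\ell_\rho(\{\sigma\})$ are immediate, and the last inequality follows from~(\ref{eq:flat}). So the argument applies to every $\rho\in[0,\rho_0]$.\EndProof

\section{Solution of the moment problem and lack of controllability}\label{S:main}

\subsection{The matrix $J(s)$}

Near the line $\re s=\gamma$, the term $aW$ dominates in $J$ at low frequency and $J^0$ dominates at high frequency. In between, $\det J$ may vanish. A thin strip avoids its zeros.

\begin{Lemma}\label{L:strip}
For large $L$ there is a strip $\bS=\{x_L<\re s<x_L+L^{-5}\}$, contained in $\{\gamma-1/L<\re s<\gamma\}$, on which
\[
|J(s)^{-1}|\lesssim(L|s|)^b/\mu(s)\,.
\]
\end{Lemma}
\Proof Let $|\re s-\gamma|\leq1/L$. Then $|W^{-1}|\lesssim1/|s|$ and $J=W(aI+\Upsilon)$, where $\Upsilon=W^{-1}J^0$ is bounded. By~(\ref{eq:J0}), $\Upsilon=\Upsilon^\flat+O(|s|^{-\infty})$ with $\Upsilon^\flat=W^{-1}J^\flat$. The matrix $\Upsilon^\flat$ is meromorphic at infinity and, by~(\ref{eq:det}), its determinant is not identically zero. Hence $|\Upsilon^{-1}|\lesssim|s|^b$ for large $|s|$.

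Where $|a|\geq1+2\sup|\Upsilon|$, the estimate follows from a Neumann series. Elsewhere $\mu\lesssim1$ and $|s|\gtrsim L$. If $|\im s|\geq L^2$, then $|a|\lesssim|s|^{-4N}$ and a Neumann series applies again. By conjugation, it remains to consider the rectangle
\[
\gamma-1/L\leq\re s\leq\gamma\,,\qquad L^{1/2}\leq\im s\leq L^2\,.
\]
The eigenvalues $\vartheta_1$, $\vartheta_2$ of $\Upsilon^\flat$ are nonzero convergent Puiseux series in $1/s$. On the rectangle they are holomorphic, with $|\vartheta_i|\gtrsim L^{-b}$ and $|\vartheta_i'/\vartheta_i|\lesssim1$. So $\Theta_i=\log(-a/\vartheta_i)$ has derivative $L+O(1)$, and
\[
\tfrac12L|s-s'|\leq|\Theta_i(s)-\Theta_i(s')|\leq2L|s-s'|\,.
\]
If $|a+\vartheta_i|\leq L^{-4}|\vartheta_i|$, then $\Theta_i$ is within $2L^{-4}$ of a point of $2\pi i{\mathbb Z}$, and only $O(L^3)$ such points can occur. The real parts of these numbers $s$ are thus covered by $O(L^3)$ intervals of length $8L^{-5}$. Their complement in $(\gamma-1/L,\gamma)$ contains an interval of length $L^{-5}$, which defines $\bS$.

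On the part of the rectangle which lies in $\bS$ we get $|\det(aI+\Upsilon^\flat)|\gtrsim L^{-b}$. At the points where $a$ is bounded this gives $|(aI+\Upsilon^\flat)^{-1}|\lesssim L^b$. The difference $\Upsilon-\Upsilon^\flat$ is there smaller than any power of $1/L$.\EndProof

\subsection{Splitting the error}

Let $\mathcal Y$ be the Banach space of the holomorphic functions $r:\{\re s>x_L\}\to\bC^2$ with
\[
\|r\|=\sup\frac{|r(s)|}{|\varpi(s)|}<+\infty\,,\qquad\varpi(s)=\frac{e^{(s-\gamma)L}}{(s+\nu_1)^N}\Bigl(1+\frac L{s+\nu_1}\Bigr)^{8N}\,.
\]
On $\bS$ we have $|\varpi|\asymp\mu|s|^{-N}$. Since $\mu\geq(L/|s|)^{3N}$,
\begin{equation}\label{eq:gain}
|s|^{-4N}\lesssim L^{-3N}|\varpi(s)|\qquad\mbox{on }\bS\,.
\end{equation}
So the rapidly decreasing errors of Section~\ref{S:Maxwell} are small in this norm.

\begin{Lemma}\label{L:split}
There are linear maps $r\mapsto u_r$ and $r\mapsto f_r$, defined on $\mathcal Y$, with the following properties.
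\begin{itemize}
\item The function $u_r$ is holomorphic for $\re s>x_L$, and $|u_r(s)|\lesssim L^b\|r\|\langle s\rangle^{-7N/8}$.
\item The function $f_r$ is supported in $[-L,0]$ and satisfies~(\ref{eq:fhyp}) with $K\lesssim L^b\|r\|$.
\item On $\bS$ we have $r=Ju_r+\hat f_r+O(L^b\|r\||s|^{-4N})$.
\end{itemize}
\end{Lemma}
\Proof Let $\|r\|=1$. By Lemma~\ref{L:strip}, the function $y=(s+\nu_1)^{7N/8}J^{-1}r$ is holomorphic on $\bS$ and $|y|\lesssim L^b/|s|$. Cauchy's formula, applied on two vertical lines of $\bS$, gives $y=y_++y_-$. Here $y_+$ is holomorphic for $\re s>x_L$ and $y_-$ is holomorphic for $\re s<x_L+L^{-5}$.

To the right of the middle line of $\bS$ we compute $y_+$ on a contour at distance at least $L^{-5}/4$, and the Cauchy--Schwarz inequality gives $|y_+|\lesssim L^b$. In the same way $|y_-|\lesssim L^b$ to the left of the middle line. Since $y=y_++y_-$, both bounds hold on the whole half planes. We put
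\[
u_r=(s+\nu_1)^{-7N/8}y_+\,,\qquad v=(s+\nu_1)^{-7N/8}y_-\,.
\]

The functions $r-Ju_r$ and $Jv$ agree on $\bS$. Together they define a function $r_-$ which is holomorphic for $\re s\geq\gamma_0$. By~(\ref{eq:J0}) and~(\ref{eq:a}), $r_-$ satisfies both the inequalities in~(\ref{eq:fhyp}) with $K\lesssim L^b$. Moreover $\langle s\rangle^{3N/4}e^{-L\re s}|r_-|$ is bounded. So $r_-$ is the Laplace transform of
\[
g(t)=\int_{(\gamma_0)}e^{st}\bigl(aWv+(J^0-J^\flat)v+J^\flat v\bigr)\dd s\,,
\]
and $g$ vanishes for $t\leq-L$.

On the contour, the first two terms in the bracket are $O(L^b|s|^{-8N})$. For $t>0$ the integral of the third term can be moved to two small circles around $-\nu_1$ and $-\nu_2$. Hence
\[
|g^{(i)}(t)|\lesssim L^be^{\gamma_0t}\qquad(t>0\,,\ 0\leq i\leq4N+1)\,.
\]
Let $g_+=g$ for $t>0$. For $t\leq0$ let $g_+$ be $\chi(-t)$ times the Taylor polynomial of degree $4N$ of $g$ at $0^+$. Integration by parts gives $|\hat g_+(s)|\lesssim L^b|s|^{-4N}$ for $\gamma_1\leq\re s\leq\gamma/2$. The function $f_r=g-g_+$ has the required properties.\EndProof

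\subsection{End of the proof of Theorem~\ref{T:neg}}

Let $\|r\|\leq2L^{-2N}$. For large $L$ we have $|s^2u_r(s)|\leq1/L$ on the whole half plane $\re s>x_L$. We define
\[
\Psi_\rho(r)(s)=\cA_\rho\bigl(d^{*,\rho}+\cE_\rho f_r\,;\,s,u_r(s)\bigr)\,.
\]
The datum is normalized and $L$-supported. So $\Psi_\rho(r)$ is holomorphic in the half plane and, by~(\ref{eq:growth}), $(\Psi_\rho(r)-r)/\varpi$ has at most polynomial growth. By the Phragm\'en--Lindel\"of principle, it is enough to estimate this quotient on $\bS$.

Lemmas~\ref{L:approx}, \ref{L:corr} and~\ref{L:split} give, on $\bS$,
\begin{equation}\label{eq:key}
|\Psi_0(r)-r|\lesssim|s|^{-4N}+L^{b-4N}\mu(s)\bigl(|s|^{4-7N/4}+|s|^{2-11N/8}\bigr)\,.
\end{equation}
As $N$ is large, (\ref{eq:gain}) shows that $\|\Psi_0(r)-r\|\lesssim L^{-3N}$. We fix $L$ so large that this norm is at most $\frac18L^{-2N}$.

Inequality~(\ref{eq:key}) holds for $\Psi_\rho$ too, with a constant which depends on $L$ but not on $\rho\in[0,\rho_0]$. Its right hand side is $O(|s|^{-N-1})$. So there is a number $s_L$ such that
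\begin{equation}\label{eq:quarter}
|\Psi_\rho(r)(s)-r(s)|\leq\tfrac14L^{-2N}|\varpi(s)|
\end{equation}
for $s\in\bS$ and $|s|\geq s_L$. For $s\in\bS$ and $|s|\leq s_L$ we have $\Psi_\rho(r)(s)\to\Psi_0(r)(s)$ as $\rho\to0$, uniformly in $s$ and $r$. Hence~(\ref{eq:quarter}) holds on all of $\bS$ when $\rho$ is small. We choose $\rho=k/\sqrt{l(l+1)}$ with $l\geq m$ large enough.

The map $r\mapsto r-\Psi_\rho(r)$ sends the ball of radius $2L^{-2N}$ into the ball of radius $\frac14L^{-2N}$, and its value at each point $s$ depends holomorphically on $r$. By Cauchy's inequality it is a contraction of the closed ball of radius $L^{-2N}$. Its fixed point satisfies
\[
\Psi_\rho(r)=0\,.
\]
The construction commutes with $r(s)\mapsto\overline{r(\bar s)}$. By uniqueness of the fixed point, the datum $d=d^{*,\rho}+\cE_\rho f_r$ is real and $u=u_r$ is real on the real axis. All the parts of $d$ except $\cS_\rho h_*$ are flat, so that $d_0(0)=(0,c_2^{-2})\neq0$.

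We define the relaxation functions by
\[
\hat G_j(s)=\frac s{\Lambda_j(s+s^2u_j(s))}=\frac{c_j^2}{(1+su_j)(s+\nu_j+s^2u_j)}\,.
\]
For $\re s\geq\gamma$ we have $|u|\lesssim L^{-N}\langle s\rangle^{-7N/8}$. Therefore
\[
\Bigl|\hat G_j(s)-\frac{c_j^2}{s+\nu_j}\Bigr|\lesssim L^{-N}\langle s\rangle^{-7N/8}\,,\qquad\frac{c_j^2}{\hat G_j(s)}=s+\nu_j+O(L^{-N})\,.
\]
Take $7N/8\geq m+2$ and $L$ large in terms of $\epsilon$. Laplace inversion on the line $\re s=\gamma$ shows that $G_j$ is real and of class $C^m$, that $G_j(0)=c_j^2$, and that the first inequality in statement~1 holds. The second inequality follows by computing $\re\hat G_j(i\omega)$ from the last formula.

Finally, $d$ solves the moment problem~(\ref{eq:moment}) for this material. Lemma~\ref{L:moment}, with $Z=c_1L$, gives statement~2.\EndProof

\section{Control time under the multiplier condition}\label{S:pos}

In this section we prove Theorem~\ref{T:pos}. The notations of Sections~\ref{S:moment}--\ref{S:main} are no longer in force.

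\begin{Lemma}\label{L:comp}
The operator $\bO_T$ differs by a compact operator from the observation operator of the telegraph system
\begin{equation}\label{eq:tele3}
\psi''+\sR(0)\psi'+A\psi=0\,.
\end{equation}
Whether ${\mathcal R}_T$ is closed with finite codimension depends on the kernels only through the number $\delta=M_1(0)-M_2(0)$.
\end{Lemma}
\Proof Let $(\phi_0,\phi_1)$ tend weakly to zero in $X$. Then $\phi\to0$ in $C([0,T];L^2(\Omega))$. So every term on the right of~(\ref{eq:Mac}), except $\sR(t)\phi_1$, tends to zero in $L^1(0,T;L^2(\Omega))$. The function $\tilde\phi(t)=A^{-1}\sR(t)\phi_1$ tends to zero in $H^2(0,T;H^{7/4}(\Omega))$, by compactness and dominated convergence. Thus $\phi-\tilde\phi$ solves~(\ref{eq:tele3}) up to a source which tends to zero, and~(\ref{eq:direct}) gives the first statement.

We have $\sR(0)=-M_2(0)I-\delta\Pi$. The substitution $\psi=e^{M_2(0)t/2}v$ transforms~(\ref{eq:tele3}) into $v''-\delta\Pi v'+Av=0$, up to a term of order zero and a compact change of the initial data. The second statement follows from Lemma~\ref{L:dual}.\EndProof

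\subsection{Finite codimension}

By Lemma~\ref{L:comp} we can take $M_1=\delta e^{\delta t}$ and $M_2=0$. Suppose that $\bO_T$ tends to zero along a weakly null sequence of unit vectors. By approximation we can take them in ${\rm dom}\,A\times H^1_0(\Omega)$. We omit the index of the sequence and we put
\[
v=\phi_t\,,\qquad u_1=c_1\dive\,(\phi+M_1\star\phi)\,,\qquad u_2=c_2\curl\phi\,.
\]
These functions belong to $H^1(Q_T)$ and
\begin{equation}\label{eq:first}
\partial_tv=c_1\nabla u_1-c_2\curl u_2\,,\qquad\partial_tu_1=c_1\dive v+\delta u_1\,,\qquad\partial_tu_2=c_2\curl v\,.
\end{equation}
Hence $(\partial_t^2-\delta_j\partial_t-c_j^2\Delta)u_j=0$, with $\delta_1=\delta$ and $\delta_2=0$. The sequences $u_j$ are weakly null in $L^2(Q_T)$. Their traces are weakly null in $L^2(\Sigma_T)$ and tend to zero in $L^2(\Gamma_T)$.

The energy $E=\|v\|^2+\|u_1\|^2+\|u_2\|^2$ satisfies $|E'|\leq2|\delta|E$, so it stays away from zero. If $u_1$ and $u_2$ tended to zero in $L^2$ on some time interval, then so would $v$ on every smaller interval, as we see by multiplying the first equation by $\bar\phi$ and a cutoff in time. So this happens on no interval and for no subsequence.

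We pass to a subsequence which has defect measures~\cite{Ge,Ta}. Recall that the defect measure of a weakly null sequence $u$ in $L^2$ represents the limit of $(Bu,u)$, for $B$ pseudodifferential of order zero, as the integral of the principal symbol of $B$. We denote by $(\tau,\xi)$ the variables dual to $(t,x)$ and we use the \emph{slowness} $\eta=-\xi/\tau$. Near $\partial\Omega$ we extend $n$ as the gradient of the distance and we write
\[
\eta=\eta'+\zeta n\,,\qquad\eta'\cdot n=0\,,\qquad r_j=c_j^{-2}-|\eta'|^2\,.
\]
On $\partial\Omega$ we have $u_2\cdot n=0$, $\dive u_2=0$ and $c_1\nabla u_1=c_2\curl u_2$. These equalities express $\partial_nu_j$ as a tangential differential operator of order one applied to the traces. Its principal symbol is $-i\tau u_j^\sharp$, where
\[
u_1^\sharp=\frac{c_2}{c_1}\,(n\times\eta')\cdot u_2\,,\qquad u_2^\sharp=-\frac{c_1}{c_2}\,u_1\,n\times\eta'-(\eta'\cdot u_2)\,n\,.
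\]
We evaluate the Hermitian forms
\[
c_j^2\re\bigl(u_j^\sharp\cdot\bar u_j\bigr)\qquad\mbox{and}\qquad\tfrac12c_j^2\bigl(|u_j^\sharp|^2+r_j|u_j|^2\bigr)
\]
on the matrix valued defect measure of the traces $(u_1,u_2)$, restricted to $\tau\neq0$. We obtain real measures $\cJ_j$ and $\cK_j$ in the variables $(t,x,\eta')$. They vanish for $x\in\Gamma$. The corresponding pointwise relations between the forms give
\begin{equation}\label{eq:JK}
\cJ_1+\cJ_2=0\,,\qquad\sqrt{r_j}\,|\cJ_j|\leq\cK_j\quad\mbox{on }\{r_j\geq0\}\,.
\end{equation}
The next lemma is proved in the appendix.

\begin{Lemma}\label{L:bal}
Extend $u_j$ by zero outside $\Omega$. The trace of its defect measure is carried by $\{\tau^2=c_j^2|\xi|^2\}$, and so it defines a measure $\mu_j\geq0$ on $(0,T)\times\overline\Omega\times\{|\eta|=1/c_j\}$. Let $a$ be a real smooth function on this set, compactly supported in $t$. Assume that near $\partial\Omega$ it equals $a_0+a_1\zeta$, where $a_0$ and $a_1$ are real smooth compactly supported functions of $(t,x,\eta')$. Then
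\begin{equation}\label{eq:bal}
-\int(\partial_t+c_j^2\eta\cdot\nabla_x+\delta_j)a\dd\mu_j=\int a_0\dd\cJ_j+\int a_1\dd\cK_j\,.
\end{equation}
\end{Lemma}

If $a_0$ and $a_1$ are supported in $\{r_j<0\}$, then $a=0$. So $\cJ_j$ and $\cK_j$ vanish on $\{r_j<0\}$.

Let $\beta>0$, $y=x-x_0$ and $0\leq\chi\in C_0^\infty(0,T)$. We choose $a=\chi(t)e^{\beta y\cdot\eta}$. With $\theta_j=\beta(y\cdot n)\sqrt{r_j}$ we can take
\[
a_0=\chi e^{\beta y\cdot\eta'}\cosh\theta_j\,,\qquad a_1=\chi e^{\beta y\cdot\eta'}\frac{\sinh\theta_j}{\sqrt{r_j}}\,,
\]
cut off outside a neighborhood of $\{|\eta'|\leq1/c_2\}$. Both functions are smooth across $r_j=0$. We sum~(\ref{eq:bal}) over $j$. Since $\cJ_1+\cJ_2=0$, the right hand side becomes
\[
\sum_j\int_{r_j\geq0}\chi e^{\beta y\cdot\eta'}\Bigl[(\cosh\theta_j-1)\dd\cJ_j+\frac{\sinh\theta_j}{\sqrt{r_j}}\dd\cK_j\Bigr]\,.
\]
Off $\Gamma$ we have $\theta_j\geq0$, hence $\cosh\theta_j-1\leq\sinh\theta_j$. By~(\ref{eq:JK}) the sum is nonnegative.

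Let $Y_\beta$ be the projection of $e^{\beta y\cdot\eta}(\mu_1+\mu_2)$ on the time axis. Since $c_j^2|\eta|^2=1$, we have proved that $Y_\beta'\geq(\beta-|\delta|)Y_\beta$ in the sense of distributions. Moreover $|y\cdot\eta|\leq T_0/2$. Take $t_1>T_0$ and an open interval $I$ such that $I$ and $I+t_1$ are relatively compact in $(0,T)$. Then
\[
e^{\beta T_0}\,Y_0(I+t_1)\geq e^{(\beta-|\delta|)t_1}\,Y_0(I)\,.
\]
Letting $\beta\to+\infty$ we get $Y_0(I)=0$. So $u_1$ and $u_2$ tend to zero in $L^2$ on the compact subintervals of $I$, which we have excluded. Statement~1 is proved.

\subsection{Analytic kernels}

Let $M_1$ and $M_2$ be analytic on $[0,T]$, so that $\sR$ is analytic too, and let $\partial_n\phi=0$ on $\Gamma_T$. We must prove that $\phi_0=\phi_1=0$.

Fix $T_1\in(T_0,T)$. Statement~1 and Lemma~\ref{L:comp} imply, by the usual contradiction argument, the following estimate for the finite energy solutions of $\psi''+\sR(0)\psi'+A\psi=g$:
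\begin{equation}\label{eq:relax}
\sup_{[0,T_1]}\|(\psi,\psi')\|_X\leq C\bigl(\|\partial_n\psi\|_{L^2(\Gamma_{T_1})}+\|g\|_{L^1(0,T_1;L^2)}+\|(\psi,\psi')(0)\|_{L^2\times H^{-1}}\bigr)\,.
\end{equation}
Let $g$ be the right hand side of~(\ref{eq:Mac}). As long as $\phi$ is of class $C^m$ with values in $L^2(\Omega)$,
\[
g^{(m)}=-\sum_{i=0}^m\sR^{(i+1)}(0)\phi^{(m-i)}-\sR^{(m+2)}\star\phi+\sR^{(m)}\phi_1+\sR^{(m+1)}\phi_0\,.
\]

Suppose that $\phi^{(m)}$ has finite energy on an interval larger than $[0,T_1]$. Then $g^{(m)}$ is $C^1$ with values in $L^2(\Omega)$, and $(\phi^{(m)},\phi^{(m+1)})$ is $C^1$ with values in $L^2\times H^{-1}$. By~(\ref{eq:relax}) and~(\ref{eq:direct}), the difference quotients of $\phi^{(m)}$ converge in energy on a slightly smaller interval. So every derivative of $\phi$ has finite energy on $[0,T_1]$ and zero normal derivative on $\Gamma_{T_1}$.

Let $e_m=\sup_{[0,T_1]}\|(\phi^{(m)},\phi^{(m+1)})\|_X$. We apply~(\ref{eq:relax}) to $\phi^{(m)}$ and we estimate $\phi^{(m+1)}(0)$ in $H^{-1}$ from the equation. We get
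\[
e_m\leq\sum_{i=1}^mC^i\,i!\,e_{m-i}\,,\qquad\mbox{hence}\qquad e_m\leq C_1^m\,m!\,e_0\,.
\]
So $\phi$ extends holomorphically to a disc $|t|<t_0$, with values in $H^1_0(\Omega)$.

Let $\tilde\Omega$ be the union of $\Omega$ and of a small ball centered on $\Gamma$. The extension of $\phi$ by zero solves~(\ref{eq:main}) in $\tilde\Omega$. Let $\theta$ be $\dive\phi$ (and $j=1$) or a component of $\curl\phi$ (and $j=2$). Then
\[
\Delta\theta={\mathcal D}\theta\,,\qquad{\mathcal D}=c_j^{-2}(1+M_j\star)^{-1}\partial_t^2\,.
\]
Cauchy's inequalities on $m$ nested discs give
\[
\|\Delta^m\theta(0)\|_{L^2(\tilde\Omega)}=\|({\mathcal D}^m\theta)(0)\|_{L^2(\tilde\Omega)}\leq C^m(2m)!\,,
\]
and the same for $\theta_t(0)$. So $\sum_m(-1)^my^{2m}\Delta^m\theta(0)/(2m)!$ is a harmonic function of $(x,y)$ for $x\in\tilde\Omega$ and small $|y|$. Hence $\theta(0)$ is real analytic in $\tilde\Omega$. It vanishes outside $\overline\Omega$ and so it is zero; likewise $\theta_t(0)=0$. Thus $\phi_0$ and $\phi_1$, which belong to $H^1_0(\Omega)$, have zero divergence and zero curl. So they vanish, and statement~2 is proved.

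Finally, let $\bO(\theta)$ be the operator $\bO_T$ for the kernels $\theta M_1$, $\theta M_2$. Picard iteration shows that it is an entire function of $\theta$. By statement~1, the holomorphic family $\bO(\bar\theta)^*\bO(\theta)$ is Fredholm for real $\theta$, hence in a connected complex neighborhood of the real axis. By statement~2 it is invertible at $\theta=0$. The analytic Fredholm theorem gives statement~3.\EndProof

\section{Appendix: the proof of Lemma~\ref{L:bal}}

Let $u$ be a Cartesian component of $u_j$, and write $c$, $\delta$, $r$ for $c_j$, $\delta_j$, $r_j$. With $D=-i\partial$ and $P=c^{-2}\partial_t^2-\Delta$ we have $Pu=ic^{-2}\delta D_tu$. The traces of $u$ and $\partial_nu$ are locally bounded in $L^2$ and in $H^{-1}$ respectively. So the single and double layers which appear when $P$ is applied to the extension of $u$ by zero are compact in $H^{-2}_{\rm loc}$. By the localization principle~\cite{Ge,Ta}, the defect measure $\mu$ of this extension is carried by $\{\tau^2=c^2|\xi|^2\}$.

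By a partition of unity we can assume that $a$ is supported in a small region. Near the boundary we use normal coordinates $(y,z)$, with $z>0$ in $\Omega$, and we multiply $u$ by the square root of the volume density. Then $P=D_z^2-{\mathcal Q}$, where ${\mathcal Q}$ is a formally selfadjoint operator in $(t,y)$ with principal symbol $\tau^2r$. Let $\cB=\cB_0+\cB_1D_z$, where $\cB_0$ and $\cB_1$ are tangential operators with principal symbols $a_0/\tau$ and $-a_1/\tau^2$. On the characteristic set the symbol of $\cB$ is $a/\tau$.

Since $u\in H^1$ solves the equation, $\cB u\in H^2$, and Green's formula gives
\begin{equation}\label{eq:Green}
(i[P,\cB]u,u)=i(\cB u,Pu)-i(\cB Pu,u)-(D_z\cB u,u)_{z=0}-(\cB u,D_zu)_{z=0}\,.
\end{equation}

We replace $D_z^2u$ using the equation. Each interior term then takes the form $(C_0u+C_1D_zu,u)$, where $C_i$ is tangential of order $-i$. The sequence $C_1D_zu$ is bounded in $L^2$, by interpolation between the bounds on $u$ and on $D_z^2u$.

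These terms converge to the integrals of their principal symbols against $\mu$. To see this, note that $\tau\neq0$ on the support of $\mu$. So the second factor $u$, extended by zero, can be replaced by $\Theta u$, where $\Theta$ has order zero and a symbol which vanishes in a conic neighborhood of $\tau=0$. Then $\Theta^*C_i$ is a pseudodifferential operator in all the variables. The layer which is produced when $D_z$ acts on the extension is compact in $H^{-1}_{\rm loc}$, so that it does not contribute.

On the characteristic set, the principal symbol of $i[P,\cB]$ is
\[
(2\xi\cdot\nabla_x-2c^{-2}\tau\partial_t)\frac a\tau=-2c^{-2}(\partial_t+c^2\eta\cdot\nabla_x)a\,.
\]
The first two terms on the right of~(\ref{eq:Green}) converge together to $2c^{-2}\delta\int a\dd\mu$. In the boundary terms, at the level of principal symbols, $D_zu=-\tau u^\sharp$ and $D_z^2u=\tau^2ru$. Hence
\[
\cB u=(a_0u+a_1u^\sharp)/\tau\,,\qquad D_z\cB u=-(a_0u^\sharp+a_1ru)\,.
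\]
So the boundary terms converge to the integral of the form
\[
2a_0\re(u^\sharp\bar u)+a_1\bigl(|u^\sharp|^2+r|u|^2\bigr)
\]
against the defect measure of the traces. We multiply by $c^2/2$ and sum over the components, which gives~(\ref{eq:bal}). If $a$ is supported in the interior, we take for $\cB$ an ordinary pseudodifferential operator with symbol $a/\tau$ on the characteristic set, and there are no boundary terms.\EndProof

\end{document}
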